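# Minimax Estimation of Entropy Gradients for Implicit Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Training an implicit distribution by variational inference requires the gradient of its entropy. The usual approach estimates the score from $M$ samples and plugs it in, so its guarantees are limited by the score error. We study how accurately the entropy gradient itself can be estimated, for a $\beta$-smooth density in dimension $d$ whose samples move with an $\alpha$-smooth mean velocity. The parametric rate is attainable exactly when $\alpha\ge1$ and $\alpha+\beta\ge d/2+2$. With no smoothness of the velocity and $d\ge2\beta$, the optimal error is the square of the optimal score error. In high dimension the rate is usually set by close pairs of samples. We find exactly when this stops being true, and identify a new rate set by triples at two spatial scales. Our upper and lower bounds match up to logarithms in every dimension when $\alpha\le1+7\beta/2$, and for all $\alpha$ throughout the parametric and pair regimes. The results apply equally to the classical problem of average derivative estimation.

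## 1. Introduction

An implicit distribution $q_\phi$ is the law of a simulator output $X=f(\epsilon;\phi)$. One can sample $X$ and differentiate it in $\phi$, but cannot evaluate its density. The entropy term of the variational objective is then the main obstacle to training.

Li and Turner (2018) and Shi, Sun and Zhu (2018) address this by estimating the score $\nabla\log q$ and substituting it into

$$
\theta:=\partial_\phi\mathbb H(q_\phi)=-\mathbb E\,[V\cdot\nabla\log q(X)],\qquad V=\partial_\phi f(\epsilon;\phi). \tag{1}
$$

Shi et al. bound the $L^2$ error of their spectral Stein gradient estimator (SSGE), and such a bound controls the error in (1) by Cauchy–Schwarz. For a $\beta$-smooth density, this argument cannot give more than the optimal score rate $M^{-(\beta-1)/(d+2\beta)}$. Training, however, needs only the number $\theta$.

This paper determines how well $\theta$ can be estimated. Suppose that $v(x)=\mathbb E[V\mid X=x]$ is $\alpha$-smooth. Put $s=\alpha+\beta-1$. Put $\rho=1-\beta/(\alpha-1)$ if $\alpha>\beta+1$, and $\rho=0$ otherwise. Define $r=\min(r_1,r_2,r_3)$, where

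$$
r_1=\min\Big(\frac12,\frac{s}{2\beta}\Big),\qquad
r_2=\frac{2s}{d+2s+2},\qquad
r_3=\frac{3s}{(1+\rho)d+2s+2\rho}. \tag{2}
$$

The three exponents reflect the information in single samples, pairs and triples. We prove that no estimator improves on $M^{-r}$, and we construct a spectral estimator that attains this rate in the ranges stated in the abstract.

For example, take $\beta=2$ and $\alpha=7$. The score exponent is $1/(d+4)$. The exponent for the entropy gradient is $1/2$ for $d\le14$, then $16/(d+18)$ for $14\le d\le58$, and $72/(5d+52)$ for $d\ge58$.

One region remains open, where $\alpha>1+7\beta/2$ and $d$ is large. We show that further regimes occur there.

## 2. Background

### 2.1 The Entropy Gradient as a Statistical Functional

We work on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and observe $M$ independent copies of $(X,V)$, with $V\in\mathbb R^d$. Writing $\langle\cdot,\cdot\rangle$ for the Lebesgue inner product, (1) reads

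$$
\theta=-\langle\nabla q,v\rangle .
$$

For differentiable $v$ this equals $\mathbb E[\operatorname{div}v(X)]$, an average derivative of the regression of $V$ on $X$.

Let $C^\gamma$ denote the Hölder space, normalized so that $\|1\|_{C^\gamma}=1$. Here $C^0$ means bounded and $C^1$ means Lipschitz. Fix $\beta>1$, $\alpha\ge0$ and $L>1$.

**Assumption 1.** The density of $X$ satisfies $1/2\le q\le2$ and $\|q\|_{C^\beta}\le L$.

**Assumption 2.** The velocity satisfies $|V|\le1$ and $\|v\|_{C^\alpha}\le L$.

Let $\mathcal P(\alpha,\beta)$ be the set of such laws, and define

$$
\mathcal R_M=\inf_{\hat\theta}\sup_{\mathcal P(\alpha,\beta)}\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}.
$$

Constants in $\lesssim$ and $\asymp$ may depend on $\alpha,\beta,d,L$, and $M$ is assumed large.

### 2.2 Spectral Projections

Fix a smooth even function $\chi$ that equals $1$ on $|\xi|\le1$ and $0$ on $|\xi|\ge2$. Let $P_k$ multiply the Fourier coefficient at $\xi$ by $\chi(\xi/k)$. It acts on periodic functions by convolution with $\Phi_k(t)=k^d\Phi(kt)$, where $\Phi$ is an even Schwartz function. It is bounded on each $C^\gamma$, uniformly in $k$, and

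$$
\|h-P_kh\|_\infty\lesssim k^{-\gamma}\|h\|_{C^\gamma},\qquad
\|\nabla P_kh\|_\infty\lesssim k^{(1-\gamma)_+}\|h\|_{C^\gamma}. \tag{3}
$$

A function has *band* $k$ if its Fourier support lies in $|\xi|\le k$.

## 3. Method

### 3.1 A Spectral Estimator of the Entropy Gradient

If $\alpha>1$ and $\alpha+\beta>d/2+2$, first lower $\alpha$ and $\beta$, keeping both above $1$, until their sum is $d/2+2$. The classes are nested up to a change of $L$, and $r$ remains $1/2$.

Split the data into a fixed number of folds of size $n\asymp M$. Set

$$
l_*=(n/\log n)^{1/(d+2\beta)},\qquad k_*=4l_*,\qquad K\asymp n^{r/s},
$$

with $K/l_*$ a power of two. The target error is $K^{-s}$.

Let $\hat q$ be $P_{l_*}$ applied to the empirical measure of the first fold. Output $0$ unless $1/4\le\hat q\le4$. Otherwise define

$$
a=q/\hat q-1,\qquad u=\hat q\,v,\qquad j=qv=(1+a)u .
$$

Every other fold supplies unbiased estimates of $a$ and $j$:

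$$
\hat a=\frac1n\sum_i\frac{\delta_{X_i}}{\hat q(X_i)}-1,\qquad \hat j=\frac1n\sum_iV_i\delta_{X_i}.
$$

The field $j$ is observable but inherits the roughness of $q$. At high frequencies $u$ is as smooth as $v$, but it is not observable. We pass between them using

$$
\theta=-\langle\nabla\log\hat q,j\rangle-\langle\nabla a,u\rangle,
\qquad
\langle R,u\rangle=\langle R,j\rangle-\langle aR,u\rangle, \tag{4}
$$

where $R$ is any vector field. Truncating $a$ at frequency $K$ and applying the second identity gives

$$
\theta=-\langle\nabla\log\hat q,j\rangle-\langle\nabla P_Ka,j\rangle+\langle a\nabla P_Ka,u\rangle+O(K^{-s}). \tag{5}
$$

The third term has a useful cancellation. Define the matrix field

$$
B(h,h')(x)=-\frac12\int_{\mathbb R^d}\!\int_0^1\nabla\Phi_K(t)\,t^{\top}\,h(x+\tau t)\,h'(x-(1-\tau)t)\,d\tau\,dt .
$$

It averages products of translates against a measure whose total mass is bounded independently of $K$. Since $\nabla\Phi_K$ is odd, every smooth field $w$ satisfies

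$$
\langle h\nabla P_Kh,w\rangle=\frac12\iint\big(w(x)-w(x-t)\big)\cdot\nabla\Phi_K(t)\,h(x)h(x-t)\,dt\,dx .
$$

Writing the increment of $w$ as a line integral yields

$$
h\nabla P_Kh=\operatorname{div}B(h,h). \tag{6}
$$

So when two high frequencies combine into a low one, the derivative costs only the low frequency.

Put $\bar a=P_{4K}a$. Let $a_{l_*}=P_{l_*}a$, and $a_l=(P_l-P_{l/2})a$ for $l=2l_*,4l_*,\dots$. Similarly let $Q_{k_*}=P_{k_*}$, and $Q_k=P_k-P_{k/2}$ for $k=2k_*,4k_*,\dots$. We approximate the third term of (5) by $\sum_{R\in\mathcal T}\langle R,j\rangle$, choosing the collection $\mathcal T$ as follows.

**Case A: $\alpha\le1$.** Take $\mathcal T$ empty.

**Case B: $\alpha>1$ and $\alpha+\beta\ge d/2$.** Take $R_1=P_K(\bar a\nabla P_Ka)$ and $R_{i+1}=-P_K(\bar aR_i)$. Stop once $l_*^{-\beta i}\le K^{-s}$.

**Case C: $\alpha>1$ and $\alpha+\beta<d/2$.** Build a forest. Its roots, at depth $1$, are

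$$
Q_{k_1}\operatorname{div}B(a_{l_0},a_{l_1}),\qquad l_0,l_1\le4K,\quad k_1\le8\max(l_0,l_1).
$$

The children of a node $R$ at depth $m$ are

$$
-Q_{k_{m+1}}(a_{l_{m+1}}R),\qquad k_{m+1}\le8\max(l_{m+1},k_m).
$$

Larger output frequencies would give zero. Assign to a node at depth $m$ the deterministic size

$$
S(R)=k_1(l_0\cdots l_m)^{-\beta}\times\begin{cases}k_m^{-\alpha},&k_m>k_*,\\ 1,&k_m=k_*.\end{cases}
$$

Starting from the roots, keep a node and examine its children if $S(R)\ge K^{-s}$, and discard it otherwise. Let $\mathcal T$ be the set of kept nodes.

In every case the number of factors $a$ in a field is bounded. Form $\hat R$ by replacing these factors with copies of $\hat a$ from different folds, and compute $\hat j$ on a further fold. The estimator is

$$
\hat\theta=-\langle\nabla\log\hat q,\hat j\rangle-\langle\nabla P_K\hat a,\hat j\rangle+\sum_{R\in\mathcal T}\langle\hat R,\hat j\rangle . \tag{7}
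$$

**Computational Cost.** All frequencies used are bounded by a power of $M$, so (7) takes polynomial time for fixed $d$. It has the form $-n^{-1}\sum_iV_i\cdot\hat g(X_i)$, where $\hat g$ depends only on sample positions. As with SSGE, one field $\hat g$ serves every coordinate of a vector parameter.

### 3.2 Theoretical Results

**Theorem 1** (Minimax rate; proof in Appendices A and B). *Let $r$ be given by (2).*

*(a) For all $\alpha\ge0$, $\beta>1$ and $d\ge1$, we have $\mathcal R_M\gtrsim M^{-r}$.*

*(b) Suppose that*

$$
\alpha\le1+\tfrac72\beta\qquad\text{or}\qquad rd\le\alpha+3\beta-1. \tag{8}
$$

*Then (7) has root mean squared error $\lesssim M^{-r}(\log M)^C$ on $\mathcal P(\alpha,\beta)$. The logarithm is absent if $\alpha\le1$ or $\alpha+\beta\ge d/2$.*

*(c) Condition (8) holds whenever $r=\min(r_1,r_2)$.*

Direct comparison of the exponents gives

$$
r_3<r_2\iff(2\rho-1)d>2s+6-4\rho. \tag{9}
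$$

In particular, the triple regime requires $\alpha>2\beta+1$ and $d>2(\alpha+\beta)$. The theorem therefore has the following consequences.

**Corollary 1.**

1. *$\mathcal R_M\asymp M^{-1/2}$ if and only if $\alpha\ge1$ and $\alpha+\beta\ge d/2+2$.*
2. *If $\alpha=0$ and $d\ge2\beta$, then $\mathcal R_M\asymp M^{-2(\beta-1)/(d+2\beta)}$.*
3. *The rate $M^{-\min(r_1,r_2)}$ is attainable up to logarithms if and only if $(2\rho-1)d\le2s+6-4\rho$. It is attainable in every dimension if and only if $\alpha\le2\beta+1$.*

In the second statement, the only assumption on the velocity is boundedness. There, $M$ samples achieve what a guarantee based on score error would need $M^2$ samples to certify.

Some restriction such as (8) is necessary.

**Proposition 1** (proof in Appendix B). *For each fixed integer $m\ge2$ with $d\ge2\alpha+2m\beta$,*

$$
\mathcal R_M\gtrsim M^{-(m+1)(\alpha+m\beta-1)/(md+2\alpha+2m\beta)} .
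$$

For $m=3$, $\alpha\ge1+10\beta$ and large $d$, this exponent is smaller than $r$. We do not determine the rate when (8) fails.

### 3.3 Consequence for Variational Inference

The same rate limits optimization, even when the algorithm chooses where to simulate. Consider

$$
J(\phi)=\phi^2/2-\mathbb H(q_\phi),\qquad\phi\in\mathbb R .
$$

This is the KL divergence from $q_\phi\otimes\mathcal N(\phi,1)$ to the target $\mathrm{Unif}(\mathbb T^d)\otimes\mathcal N(0,1)$. The cross-entropy term is known, so only the entropy needs estimating.

**Corollary 2** (proof in Appendix C). *Consider the families for which (1) holds, $1/2\le J''\le2$, and the law of $(X_\phi,V_\phi)$ lies in $\mathcal P(\beta,\beta)$ for every $\phi$. With $M$ independent draws of $(X_\phi,V_\phi)$ at adaptively chosen parameters, the minimax value of $\mathbb EJ(\hat\phi)-\min J$ is*

$$
M^{-\min\{1,\;(8\beta-4)/(d+4\beta)\}}
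$$

*up to logarithmic factors.*

## 4. Related Work

**Score Estimation for Implicit Models.** Kernel estimators were introduced for this purpose by Li and Turner (2018) and Shi et al. (2018), and unified by Zhou et al. (2020). Neural versions include Song et al. (2019), Lim et al. (2020) and Luo et al. (2023). The recent analysis of Wang et al. (2026) controls the gradient bias through a score-matching residual. Optimal rates for the score are studied by Wibisono et al. (2024) and Bonis et al. (2026). Theorem 1 gives strictly faster rates for the entropy gradient than these score rates, wherever (8) holds.

**Average Derivatives.** Härdle and Stoker (1989) obtained root-$M$ estimation under high-order smoothness. Powell et al. (1989) treated the density-weighted version with about $d/2+2$ derivatives of the density. That version is quadratic in the law and requires no division by $q$. Later sufficient conditions use products of nuisance errors (Chernozhukov et al., 2022) or Donsker classes (Hirshberg and Wager, 2021). To our knowledge, the exact root-$M$ threshold for the unweighted functional and its minimax rates below that threshold were not known.

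**Higher-Order Estimators.** Pair statistics for integral functionals go back to Bickel and Ritov (1988) and Birgé and Massart (1995), and cubic corrections to Kerkyacharian and Picard (1996). Our expansion around a pilot, truncated according to the size of each term, follows the higher-order influence functions of Robins et al. (2008). They also raised the question of how rough designs change such rates. Undersmoothing on separate folds follows Newey and Robins (2018). The pair lower bound adapts Robins et al. (2009), and Proposition 1 adds moment matching (Lepski et al., 1999). Identity (6) is a form of the stress formula of Irving and Kirkwood (1950).

We also recall two-scale constructions in recent preprints on variance estimation under rough design, by Aronow and Lopatto and by Dobriban, Mukherjee, Robins and Wang. We have not compared them in detail and use nothing from them. Our contribution is to use (6) in the truncation and to match the resulting exponent with a prior whose design density has prescribed smoothness.

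## 5. Discussion

**Why Pairs Can Fail.** A close pair of samples measures a difference quotient of $v$, but pairs occur with intensity $q^2$ instead of $q$. The resulting error couples $\nabla v$ to the local variance of $q$. If $q$ fluctuates at frequency $K$ and $v$ at a lower frequency $k$, this error has size $K^{-2\beta}k^{1-\alpha}$. It imitates the true signal $K^{-s}$ when $k=K^\rho$. Separating the two requires a third sample within distance $1/k$, which produces $r_3$.

**Connection to SSGE.** Averaging against velocities removes much of the variance of a score estimate and none of its bias. Accordingly, when $d>2(\alpha+\beta)$, our estimator uses about $K^d\gg M$ basis functions, while a Nyström expansion has at most $M$. This suggests that a truncation tuned for score error is too coarse for training. We do not prove a lower bound specific to SSGE.

## 6. Conclusion

The entropy gradient of an implicit distribution can be estimated substantially faster than its score. We have located the parametric and pair regimes exactly and found a third regime governed by triples. The estimator requires known smoothness and a density bounded away from zero. Removing these requirements, and finding the rate when (8) fails, remain open.

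# Appendix

## A. Error Bound of the Estimator

Put $x_0=r/s$, so that $K\asymp n^{x_0}$. The inequalities $r\le r_2$ and $r\le r_3$ read

$$
(d+2)x_0+2r\le2, \tag{P}
$$

$$
\big((1+\rho)d+2\rho\big)x_0+2r\le3. \tag{T}
$$

If $r=r_3<r_2$, then (T) is an equality, and subtracting (P) gives $d\rho x_0>1$. Otherwise $x_0$ is $1/(2\beta)$ or $2/(d+2\alpha+2\beta)$, and the initial reduction ensures $\alpha<\beta+d/2$. In all cases $x_0>1/(d+2\beta)$, so $K/l_*$ grows as a power of $n$.

**Lemma 1.** *For any fixed $D$, with probability at least $1-n^{-D}$, the following hold.*

1. *$1/4\le\hat q\le4$ and $\|\hat q\|_{C^\beta}+\|a\|_{C^\beta}\lesssim1$.*
2. *$\|a\|_\infty\lesssim l_*^{-\beta}$, and $\|a_l\|_\infty\lesssim l^{-\beta}$ for all $l$.*
3. *If $k\ge k_*$ and $h$ has no frequencies in $|\xi|\le k$, then*

$$
|\langle h,u\rangle|\lesssim k^{-\alpha}\|h\|_\infty . \tag{10}
$$

*Proof.* Bernstein's concentration inequality on a grid of polynomial size gives

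$$
\|\hat q-P_{l_*}q\|_\infty\lesssim(l_*^d\log n/n)^{1/2}=l_*^{-\beta}.
$$

This difference has band $2l_*$, so its $C^\beta$ norm is bounded. The first two claims follow from (3). For the third, $\hat q\,P_{k/4}v$ has band $k$ and lies within $Ck^{-\alpha}$ of $u$. ∎

The estimator is always bounded by a fixed power of $n$. With $D$ large, the exceptional event is therefore negligible. From now on we condition on a pilot satisfying Lemma 1.

**Lemma 2** (Bias). *The bias of (7) is $\lesssim K^{-s}$ in Cases A and B, and $\lesssim K^{-s}(\log n)^C$ in Case C.*

*Proof.* By independence of the folds, each term of (7) is unbiased for its population version. By (10),

$$
|\langle\nabla(a-P_Ka),u\rangle|\lesssim\sum_{l>K}l^{1-\beta-\alpha}\lesssim K^{-s},
$$

where the sum is dyadic. This proves (5).

The field $(a-\bar a)\nabla P_Ka$ has no frequencies below $2K$ and has norm $\lesssim K^{-\beta}$. Also $P_K\bar a=P_Ka$. Hence (6) and (10) give

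$$
\langle a\nabla P_Ka,u\rangle=\sum_{l_0,l_1\le4K}\langle\operatorname{div}B(a_{l_0},a_{l_1}),u\rangle+O(K^{-s}). \tag{11}
$$

*Case A.* Here $\|u\|_{C^\alpha}\lesssim1$. For $l_0\ge l_1$, integration by parts and (3) bound a summand of (11) by $Cl_0^{1-\alpha}(l_0l_1)^{-\beta}$. The sum is $\lesssim l_*^{-s-\beta}$. This is $\lesssim K^{-s}$, because $(s+\beta)/(d+2\beta)>r_2$ for $\alpha\le1$.

*Case B.* Put $R_0=-\nabla P_Ka$. By Fourier support, $R_{i+1}=-P_K(aR_i)$ for all $i\ge0$. Each $aR_i$ is bounded in $C^{\beta-1}$, so (3) and (10) give

$$
-\langle aR_i,u\rangle=\langle R_{i+1},u\rangle+O(K^{1-\beta}K^{-\alpha}).
$$

Alternate this with (4). The last remainder is negligible because $\|R_i\|_\infty\lesssim l_*^{-\beta i}$.

*Case C.* A node at depth $m$ satisfies $\|R\|_\infty\lesssim k_1(l_0\cdots l_m)^{-\beta}$. By (10), $|\langle R,u\rangle|\lesssim S(R)$. The roots decompose the sum in (11), and (4) gives

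$$
\langle R,u\rangle=\langle R,j\rangle+\sum_{R'\text{ child of }R}\langle R',u\rangle .
$$

A kept node has $(l_0\cdots l_m)^\beta\le32K^{1+s}$. Thus its depth is bounded, its frequencies are at most a power of $n$, and there are at most $(\log n)^C$ kept nodes.

The remaining error is bounded by the sum of the sizes of the discarded nodes. For a large constant $C'$, the children with last input frequency $l>n^{C'}$ contribute $O(K^{-s})$, by the decay $l^{-\beta}$. There are only polylogarithmically many other discarded nodes, and each has size below $K^{-s}$. ∎

For a random function or measure $G$, define

$$
\sigma(G)=\sup_{\|h\|_2\le1}\operatorname{Var}\langle G,h\rangle .
$$

Then $\sigma(\hat a),\sigma(\hat j)\lesssim1/n$. The functional $\sqrt\sigma$ is a translation-invariant seminorm. Applying a Fourier multiplier increases it by at most the supremum of the symbol.

**Lemma 3.** *Let $G$ and $G'$ be independent, with bands $O(k)$ and $O(k')$. Then*

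$$
\sigma(GG')\lesssim\sigma(G)\|\mathbb EG'\|_\infty^2+\sigma(G')\|\mathbb EG\|_\infty^2+\min(k,k')^d\sigma(G)\sigma(G'). \tag{12}
$$

*If $G$ is independent of $\hat j$, then*

$$
\operatorname{Var}\langle G,\hat j\rangle\lesssim\operatorname{Var}\langle G,j\rangle+\big(\|\mathbb EG\|_\infty^2+k^d\sigma(G)\big)/n. \tag{13}
$$

*Proof.* On functions of band $O(k)$, evaluation at a point is an inner product with a kernel of squared norm $O(k^d)$. Hence $\sup_x\mathbb E|G(x)-\mathbb EG(x)|^2\lesssim k^d\sigma(G)$.

For (12), split each factor into its mean and its centered part. To bound the product of the centered parts, condition on the one with the smaller band and use the pointwise bound. For (13), condition on $G$ and use the law of total variance. ∎

**Lemma 4** (Variance). *The variance of (7) is $\lesssim n^{-2r}$ in Cases A and B. Under (8), it is $\lesssim n^{-2r}(\log n)^C$ in Case C.*

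*Proof.* The first term of (7) has variance $O(1/n)$. Since $j$ is bounded in $C^{\min(\alpha,1)}$, (3) and (13) bound the variance of the second by

$$
CK^{2(1-\alpha)_+}/n+CK^{d+2}/n^2\lesssim n^{-2r}.
$$

The last step uses $r\le r_1$ and (P). This settles Case A.

In Case B, $\|\bar a\|_\infty^2\lesssim K^d/n\lesssim1$. Starting from $\sigma(\hat R_0)\lesssim K^2/n$, inequality (12) gives $\sigma(\hat R_i)\lesssim K^{d+2}/n^2+1/n$ for $i\ge1$. Now apply (13).

In Case C, fix a kept node at depth $m$. Put $t_1=\min(l_0,l_1)$ and $t_i=\min(l_i,k_{i-1})$ for $i\ge2$. For all $l,t\ge l_*$ we have $l^{-2\beta}\le(t^d/n)\log n$. We claim that

$$
\sigma(\hat R)\lesssim(\log n)^C\,\frac{k_1^2}{n}\prod_{i=1}^m\frac{t_i^d}{n}. \tag{14}
$$

For a root, apply (12) to the translates defining $B$, and then apply $Q_{k_1}\operatorname{div}$. For a child, the first and third terms of (12) supply the new factor $t_{m+1}^d/n$. The second term is

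$$
\|R\|_\infty^2/n\lesssim k_1^2\,l_*^{-2\beta(m+1)}/n,
$$

which also satisfies (14) at depth $m+1$. This proves the claim.

Every node has $\|R\|_\infty\lesssim1$, because $k_1\le8\max(l_0,l_1)$ and $\beta>1$. Put $z_i=\log_nt_i$ and $x_i=\log_nk_i$ for $i\ge1$. By (13) and (14),

$$
\operatorname{Var}\langle\hat R,\hat j\rangle\lesssim(\log n)^Cn^{F-2r}+1/n,
$$

where

$$
F=\sum_{i=1}^m(dz_i-1)+(dx_m-1)_++2x_1+2r-1 .
$$

Lemma 5 below shows that $n^F\lesssim1$. Summing standard deviations over the polylogarithmically many nodes completes the proof. ∎

**Lemma 5.** *Under (8), every kept node has $F\le O(1/\log n)$.*

*Proof.* We suppress additive errors $O(1/\log n)$, which come from constant factors in the frequencies. Put $y_i=\log_nl_i$, and assume $y_0\ge y_1$ by symmetry. The construction gives

$$
y_1,x_1\le y_0\le x_0,\qquad x_i\le\max(y_i,x_{i-1})\quad(i\ge2).
$$

We use induction on $m$. Suppose first that $x_m\le1/d$. If $m=1$, then $F\le0$ by (P). If $m\ge2$, then $F$ is at most its value at the parent, since $z_m\le x_{m-1}$.

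Assume from now on that $x_m>1/d$. Then $k_m>k_*$, and the size condition reads

$$
\beta\sum_{i=0}^my_i+\alpha x_m-x_1\le r. \tag{15}
$$

With $\Sigma=\sum_{i=1}^mz_i+x_m$, we have

$$
F=d\Sigma+2x_1+2r-(m+2).
$$

Put $b=\beta/(\alpha-1)$.

*Step 1: depth one.* By (15), the point $(y_0,y_1,x_1)/x_0$ lies in

$$
\Pi=\{p:\ 0\le p_1,p_2\le p_0\le1,\ \ b(p_0+p_1-1)+p_2\le1\}.
$$

Suppose $b\ge1/2$. Then $p_1+p_2\le3/2$ on $\Pi$. This is clear for $p_1\le1/2$, and otherwise follows from $p_0+p_1-1\ge2p_1-1>0$. Thus $\frac32$(P) gives $F\le0$.

Suppose $b<1/2$, so that $\rho=1-b$. Put $e=(1+b)/(1+2b)$. The vertices of $\Pi$ are

$$
(0,0,0),\quad(1,0,0),\quad(1,1,0),\quad(1,0,1),\quad(1,1,\rho),\quad(e,e,e). \tag{16}
$$

The affine function $F$ is nonpositive at the first four by (P), and at the fifth by (T). For the sixth, put $\lambda=2b/(1+2b)$. The combination $(1-\lambda)$(T)$\,+\,\frac32\lambda$(P) implies

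$$
2edx_0+(2+\lambda)r\le3 .
$$

Since $\lambda r=2\beta ex_0\ge2ex_0$, again $F\le0$.

*Step 2: a bound for $m\ge2$.* Let

$$
Y=\sum_{i=0}^my_i-\sum_{i=1}^mz_i=y_0+\sum_{i=2}^m(y_i-x_{i-1})_+ .
$$

The frequency constraints give $Y\ge x_1$ and $Y\ge x_m$. Hence $\beta Y-x_1\ge(\beta-1)x_m$, and (15) implies

$$
\beta\sum_{i=1}^mz_i+sx_m\le r=sx_0. \tag{17}
$$

In particular $x_m\le x_0$. If $rd\le s+2\beta$, then (17) and $x_m>1/d$ give $d\sum_iz_i\le2\le m$. So $F\le0$ by (P). This handles the second alternative of (8).

*Step 3: the first alternative, $b\ge2/7$.* Put $\tau=\max\{1/2,(2-b)/3\}$. Then

$$
1-d\tau x_0\ge(x_0+r)/2. \tag{18}
$$

For $b\ge1/2$ this follows from (P). For $b<1/2$, (T) bounds the left side below by $2r/3$, and $r=sx_0\ge3x_0$.

By (18) and $m+2\ge4$, it suffices to prove $\Sigma\le(m+2)\tau x_0$. Inequality (18) also gives $x_m>\tau x_0$. Since $s/\beta=1+1/b$, (17) yields

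$$
\Sigma/x_0\le1+(1-\tau)/b .
$$

For $b\ge1/2$, the right side is at most $2=4\tau$. For $2/7\le b<1/2$, it equals $(1+4b)/(3b)$, which is at most $5\tau$ because $(5b-1)(b-1)\le0$.

Only $m=2$ with $2/7\le b<1/2$ remains. Here $(y_0,y_1,x_1)/x_0\in\Pi$. This follows from the size of the parent if $k_1>k_*$, and from (15) and $x_1<x_2$ otherwise. Using $z_2\le\min(y_2,x_1)$ and $\alpha>\beta$ in (15), we obtain

$$
\Sigma\le y_1+x_1+\frac{r+x_1-\beta(y_0+y_1+x_1)}{\alpha}.
$$

The right side is affine and increasing in $y_1$ and $x_1$. It is therefore enough to divide by $x_0$ and check the origin and the last three vertices in (16). Since $\beta/\alpha\ge b/(1+b)$, these four values are at most

$$
1+b,\qquad 2,\qquad\frac{3-b^2}{1+b},\qquad\frac{3+2b}{1+2b}.
$$

The first two are below $4\tau=4(2-b)/3$. For the others, the required inequalities are $b^2-4b+1\le0$ and $(4b-1)(2b-1)\le0$. Both hold on $[2/7,1/2]$. ∎

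**Proof of Theorem 1(b) and (c).** Lemmas 2 and 4 prove (b).

For (c), assume $\alpha>1+7\beta/2$, so that $b<2/7$ and $s>9/2$. If $r=1/2$, then $rd\le s-1$ and (8) holds. If $r=r_2\le r_3$, then (9) gives $(1-2b)d\le2s+2+4b$. The desired inequality $r_2d\le s+2\beta$ is equivalent to

$$
(1-b)d\le(1+3b)(2s+2).
$$

It follows from the bound on $d$ provided $1-b\le(s+1)(1-3b)$. This holds because $(1-b)/(1-3b)<5<s+1$. ∎

## B. Lower Bounds

Take $V=Ye_1$ with $Y\in\{\pm1\}$, and regard $v$ and $j=qv$ as scalars. Relative to the uniform law, $(X,Y)$ has density $q(X)+Yj(X)$. Changing the sign of $j$ changes the sign of $\theta$. Below, $c>0$ is a sufficiently small constant.

**Lemma 6.** *Partition $\mathbb T^d$ into cubes of side $1/k$, and put $\lambda=2Mk^{-d}$. Consider a prior on $\mathcal P(\alpha,\beta)$ whose restrictions to the cubes are independent and identically distributed up to translation. Suppose that:*

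- *$q-1$ integrates to zero on every cube, and $\mathbb Eq=1$ and $\mathbb Ej=0$ pointwise;*
- *$|q-1|+|j|\le\eta\le1/2$, with $\lambda\eta^2\lesssim1$;*
- *$|\mathbb E\theta|\ge\delta$ and $\operatorname{Var}\theta=o(\delta^2)$.*

*Put $h_\pm=q-1\pm Yj$ and $D_l=\mathbb E\,h_+^{\otimes l}-\mathbb E\,h_-^{\otimes l}$. Let $\|D_l\|$ be its $L^2$ norm for $l$ uniform points in one cube with uniform signs. If*

$$
\mathcal H=k^d\sum_{l\ge1}\frac{(2\lambda)^l}{l!}\|D_l\|^2
$$

*is smaller than a suitable constant, then $\mathcal R_M\gtrsim\delta$.*

*Proof.* Use a Poisson$(2M)$ number of observations. This contains $M$ observations with probability tending to one, and makes the cubes independent.

Compare the prior with its image under $j\mapsto-j$. In a cube containing $N$ points, the two mixture likelihoods relative to the uniform Poisson process are

$$
\Lambda_\pm=\mathbb E\prod_{i\le N}\big(1+h_\pm(X_i,Y_i)\big).
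$$

Jensen's inequality and $\log(1+h)\ge h-h^2$ give $\Lambda_+\ge e^{-N\eta^2}$. Each $h_\pm$ has mean zero under the uniform law, so the terms in the expansion of the product are orthogonal. With $\mathbb E_0$ denoting expectation under the uniform process,

$$
\mathbb E_0\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_+}
\le\sum_l\|D_l\|^2\,\mathbb E\Big[\binom Nle^{N\eta^2}\Big]
\lesssim\sum_l\frac{(2\lambda)^l}{l!}\|D_l\|^2 .
$$

Squared Hellinger distance is subadditive over the cubes, so the two mixtures are within $O(\sqrt{\mathcal H})$ in total variation. With probability tending to one, $\theta$ exceeds $\delta/2$ under one and is below $-\delta/2$ under the other. Every procedure therefore gets the sign wrong with probability bounded away from zero. ∎

Fix a smooth nonzero function $\zeta$, compactly supported in $(0,1)^d$, with $\int\zeta=0$. We use the standard fact that disjoint smooth bumps of width $1/k$ and height $ck^{-\gamma}$ have a sum with $C^\gamma$ norm $O(c)$.

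**Lemma 7** (Single samples). $\mathcal R_M\gtrsim M^{-r_1}$.

*Proof.* Let $q=1+A\sin(2\pi kx_1)$ and $v=A'\cos(2\pi kx_1)$. Then $\theta=-\pi kAA'$.

First take $(k,A,A')=(1,c,\pm cM^{-1/2})$. Next take an integer $k\asymp M^{1/(2\beta)}$, with $A=\pm ck^{-\beta}$ and $A'=ck^{-\alpha}$. In both cases the two $M$-sample laws have KL divergence $O(c^2)$. The values of $\theta$ differ by order $M^{-1/2}$ and $M^{-s/(2\beta)}$, respectively. Le Cam's two-point bound applies. ∎

**Lemma 8** (One scale). *Proposition 1 holds. Its conclusion also holds for $m=1$, where the exponent is $r_2$, provided $r_2<r_1$.*

*Proof.* Choose an integer $k\asymp M^{(m+1)/(md+2\alpha+2m\beta)}$. In each cube, draw $I\sim\mathrm{Bin}(m,1/2)$ and put $U=2I/m-1$ and $S=(-1)^I$. By the finite-difference identity, $\mathbb E[SU^i]=0$ for $i<m$, while $\mathbb E[SU^m]\ne0$.

In coordinates relative to the corner of the cube, set

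$$
\psi=ck^{-\beta}\zeta(kx),\qquad w=ck^{-\alpha}\big(\partial_1(\zeta^m)\big)(kx),\qquad q=1+U\psi,\qquad j=Sw .
$$

Then $q$ and $v=j/q$ satisfy Assumptions 1 and 2. Put $\eta=\|\psi\|_\infty+\|w\|_\infty$. For $m\ge2$, the assumption on $d$ gives $\lambda\lesssim1$. For $m=1$, the inequality $r_2<r_1$ implies $|\alpha-\beta|<d/2$, and hence $\lambda\eta^2\lesssim1$.

A cube contributes $S\int\partial_1w\,\log(1+U\psi)$ to $\theta$. Expand the logarithm. The first term with nonzero mean is a nonzero multiple of $\int\partial_1w\,\psi^m$, and

$$
\int\partial_1^2(\zeta^m)\,\zeta^m=-\int\big(\partial_1(\zeta^m)\big)^2\ne0 .
$$

Therefore $|\mathbb E\theta|\asymp k^{1-\alpha-m\beta}$. The standard deviation is $O(k^{1-\alpha-\beta-d/2})$, which is of smaller order.

A nonzero term of $D_l$ needs an odd number of factors $w$ and at least $m$ factors $\psi$. Thus $D_l=0$ for $l\le m$, and otherwise

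$$
|D_l|\le2^{l+1}\|w\|_\infty\|\psi\|_\infty^m\,\eta^{l-m-1}.
$$

It follows that $\mathcal H\lesssim c^2k^d\lambda^{m+1}k^{-2\alpha-2m\beta}\lesssim c^2$. Apply Lemma 6. ∎

**Lemma 9** (Two scales). *If $r_3<r_2$, then $\mathcal R_M\gtrsim M^{-r_3}$.*

*Proof.* Choose integers $K\asymp M^{r_3/s}$ and $k\asymp K^\rho$, with $k$ dividing $K$. As noted after (T), $d\rho r_3/s>1$, so $\lambda\to0$. By (9), $d>2\beta$. The definition of $\rho$ gives

$$
K^{-2\beta}k^{1-\alpha}\asymp K^{-s}. \tag{19}
$$

*The prior.* Fix a smooth nonzero $\kappa\ge0$, compactly supported in $(0,1)^d$. In each cube of side $1/k$, use coordinates relative to its corner. Draw a uniform phase $\omega\in[0,2\pi]$ and set

$$
v_0(x)=ck^{-\alpha}\kappa(kx)\sin(kx_1+\omega).
$$

Subdivide this cube into fine cubes of side $1/K$. For the fine cube with corner $z$, put $\psi(x)=cK^{-\beta}\zeta(K(x-z))$. Given $\omega$, draw independent symmetric variables $\varepsilon_z\in\{0,\pm1\}$ with

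$$
\mathbb E[\varepsilon_z^2\mid\omega]=\tfrac12\big(1+\cos(kz_1+\omega)\big).
$$

On that fine cube define

$$
w_z(x)=\frac{\mathbb E[\varepsilon_z^2v_0(x)]}{\mathbb E\varepsilon_z^2}=\frac c2k^{-\alpha}\kappa(kx)\sin\big(k(x_1-z_1)\big),
$$

and set

$$
q=1+\varepsilon_z\psi,\qquad j=v_0+\varepsilon_z\psi\,(v_0-w_z).
$$

*Smoothness.* We have

$$
v=v_0-\frac{\varepsilon_z\psi\,w_z}{1+\varepsilon_z\psi}.
$$

On its fine cube, the derivatives of $w_z$ of order $i\ge0$ are $O(ck^{1-\alpha}K^{i-1})$. The second term is therefore a smooth bump of width $1/K$ and height $O(c^2K^{-\beta-1}k^{1-\alpha})$. By (19), this height is $O(c^2K^{-\alpha})$. So the prior is supported on $\mathcal P(\alpha,\beta)$, and the first two hypotheses of Lemma 6 hold.

*The functional.* Integration by parts on each fine cube gives

$$
\theta=\sum_z\varepsilon_z\int\psi\,\partial_1v_0-\sum_z\int\big(\varepsilon_z\psi-\log(1+\varepsilon_z\psi)\big)\,\partial_1w_z ,
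$$

where the sums run over all $K^d$ fine cubes. The first sum has mean zero and standard deviation $O(K^{-d/2-\beta}k^{1-\alpha})$. This is $o(K^{-s})$ because $d>2\beta$.

In the second sum, the bracket equals $\frac12\varepsilon_z^2\psi^2(1+o(1))$, and

$$
\partial_1w_z=\tfrac c2k^{1-\alpha}\big(\kappa(kz)+O(k/K)\big).
$$

By (19), its mean is positive and of order $K^{-s}$. It is a sum of $k^d$ independent contributions of size $O(k^{-d}K^{-s})$, so its variance is $o(K^{-2s})$. The third hypothesis holds with $\delta\asymp K^{-s}$.

*Indistinguishability.* Expand $D_l$ using

$$
h_\pm=\pm Yv_0+\varepsilon_z\psi\pm\varepsilon_z\psi\,Y(v_0-w_z).
$$

Only terms with an odd number of factors carrying the sign $\pm$ contribute. Those with no factor $\varepsilon$ vanish, by the symmetry $\omega\mapsto\omega+\pi$. Those in which some $\varepsilon_z$ occurs an odd number of times also vanish. Thus $D_1=0$, and $D_l$ is supported on configurations with two points in the same fine cube.

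For $l=2$, every remaining term contains the factor $\mathbb E[\varepsilon_z^2(v_0-w_z)]=0$. Hence $D_2=0$ as well.

For $l\ge3$, the support has probability at most $l^2(k/K)^d$. Each of the at most $3^l$ surviving terms contains two factors $\psi$ and a factor of size $O(ck^{-\alpha})$. Therefore

$$
\|D_l\|^2\lesssim c^2\,9^l\,l^2\,(k/K)^dK^{-4\beta}k^{-2\alpha}.
$$

Using (19) and the choice of $K$, we obtain

$$
\mathcal H\lesssim c^2M^3K^{-d}k^{-d}K^{-4\beta}k^{-2\alpha}\asymp c^2M^3K^{-((1+\rho)d+2s+2\rho)}\asymp c^2 .
$$

Lemma 6 completes the proof. ∎

**Proof of Theorem 1(a).** Use Lemma 7 if $r=r_1$, Lemma 8 if $r=r_2<r_1$, and Lemma 9 otherwise. ∎

## C. Proof of Corollary 2

For $\alpha=\beta$ we have $r=\min\{1/2,(4\beta-2)/(d+4\beta)\}$, and (8) holds.

*Upper bound.* Since $|J'(0)|=|\theta|\lesssim1$, the minimizer of $J$ is bounded. Starting from zero, run gradient descent with step $1/2$ for $C\log M$ steps. Estimate each gradient by (7) from a fresh batch of size $\asymp M/\log M$.

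An exact step contracts the distance to the minimizer by a factor of at most $3/4$. By Theorem 1 and the triangle inequality in $L^2$, the final distance is $\lesssim M^{-r}(\log M)^C$. Since $J''\le2$, the excess objective is at most the squared distance.

*Lower bound.* Use the first construction in Lemma 7 if $r=1/2$, and Lemma 8 with $m=1$ otherwise. Set $X_\phi=X+\phi Ye_1$, so that $V_\phi=Ye_1$. An observation at any $\phi$ is equivalent to an observation at zero, so adaptive choices give no extra information.

The density and the flux at $\phi$ are given by the upper and lower signs in

$$
q_\phi(x),\ j_\phi(x)=\tfrac12\big[(q+j)(x-\phi e_1)\pm(q-j)(x+\phi e_1)\big].
$$

Both $q_\phi-1$ and $j_\phi$ have $C^\beta$ norm $O(c)$, so the family stays in $\mathcal P(\beta,\beta)$. They satisfy $\partial_\phi q_\phi=-\partial_1j_\phi$ and $\partial_\phi j_\phi=-\partial_1q_\phi$. Hence (1) holds, and

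$$
\partial_\phi^2\mathbb H(q_\phi)=\int\frac{(\partial_1q_\phi)^2-(\partial_1j_\phi)^2}{q_\phi}=O(c^2).
$$

Thus $1/2\le J''\le2$. Since $J'(0)=-\theta$, the minimizer has the sign of $\theta$. If $\hat\phi$ does not have that sign, then

$$
J(\hat\phi)-\min J\ge J(0)-\min J\ge\theta^2/4 .
$$

The testing arguments of Appendix B show that this happens, together with $|\theta|\gtrsim M^{-r}$, with probability bounded away from zero. ∎
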